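# A short proof of the asymptotic optimality of a kernel combined classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mojirsheibani and Kong showed that a kernel combination of several classifiers, with bandwidth chosen by resubstitution, is asymptotically optimal. This note derives their theorem from one linear identity and one variance bound. The key observation is that the selected rule minimizes the resubstitution error among all combining rules, whether of kernel type or not. The proof also gives the distribution-free bound $\sqrt{2^M/\ell}$ on the excess error, where $M$ classifiers are combined using $\ell$ observations.

*Keywords:* Combined classifier, kernel, resubstitution, empirical risk minimization.

## 1 Introduction

This note concerns rules that turn the predictions of $M$ individual classifiers into a single prediction. A natural rule of this kind groups the observations into cells according to their vector of $M$ predicted labels, and takes a majority vote of the true labels in each cell. It appears in Huang and Suen (1995) and Mojirsheibani (1999), and with data splitting in Balakrishnan and Mojirsheibani (2015) and Cholaquidis et al. (2016). Mojirsheibani and Kong (2016) smoothed the vote by a kernel in the Hamming distance and chose the bandwidth by minimizing the resubstitution error. Their main result, Theorem 2, says that the resulting rule is asymptotically as good as the best possible combination.

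Their proof, the only one we know of, has two separate parts. The first compares the selected bandwidth with the best bandwidth, using a uniform deviation bound, Hoeffding's inequality, the Borel–Cantelli lemma and dominated convergence. The second shows that bandwidth zero is consistent, using a plug-in inequality, a conditional binomial calculation and a truncation of the random cell counts. We replace both parts by a single comparison. The rule with bandwidth zero has the smallest resubstitution error of *all* combining rules, and therefore so does the selected rule. It can thus be compared directly with the optimal combination. No conditional probability is estimated, and no concentration inequality or limit theorem is needed.

The ingredients are classical. The comparison is the basic argument for empirical risk minimization, due to Vapnik and Chervonenkis; see Devroye et al. (1996, Ch. 8). That book also treats the majority vote on a finite feature space, with bounds of the same order as ours (Ch. 27), and bandwidth selection by resubstitution (Sec. 25.6). Cholaquidis et al. (2016) use the same signed cell counts as we do. They combine them with the Hoeffding and Berry–Esseen inequalities to obtain a conditional rate $\ell^{-1/2}$ for the unsmoothed vote. Summing deviations over the cells is already a step of Mojirsheibani and Kong's proof. Our contribution is the reduction of their whole theorem to this one comparison. None of the cited results is used in the proofs.

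Section 2.1 defines the classifier and states the results. Section 2.2 gives two examples that explain the conventions in the statement. The proofs are in the Appendix, Section 3.

## 2 The kernel combined classifier

### 2.1 Methodology

Let $(\mathbf X,Y),(\mathbf X_1,Y_1),(\mathbf X_2,Y_2),\dots$ be iid in $\mathbb R^d\times\{0,1\}$, and let $\mathbb D_k=\{(\mathbf X_i,Y_i):i\le k\}$. Write $\hat{\boldsymbol\psi}_k=(\hat\psi_{k,1},\dots,\hat\psi_{k,M})$ for the $M$ individual classifiers trained on $\mathbb D_k$. A *combining rule* is any map $\phi:\{0,1\}^M\to\{0,1\}$. For a cell $\mathbf u\in\{0,1\}^M$, put

$$
a_k(\mathbf u)=E\big[(2Y-1)\,I\{\hat{\boldsymbol\psi}_k(\mathbf X)=\mathbf u\}\,\big|\,\mathbb D_k\big],
\qquad
\phi_k^*(\mathbf u)=I\{a_k(\mathbf u)>0\}. \tag{1}
$$

Thus $\phi_k^*$ is the optimal combined classifier. It predicts 1 when $P\{Y=1\mid\hat{\boldsymbol\psi}_k(\mathbf X)\}>1/2$, the probability being computed with the trained classifiers held fixed. Section 2.2 covers the version in which this probability is also averaged over the data.

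The sample $\mathbb D_n$ is split at random into parts of sizes $m$ and $\ell=n-m$, where $m\to\infty$ as $n\to\infty$. After relabeling, the first part is $\mathbb D_m$. Given a kernel $\mathcal K:[0,\infty)\to[0,\infty)$ and a bandwidth $h\ge0$, define

$$
\phi_{n,h}(\mathbf u)=I\left\{\sum_{i=m+1}^n(2Y_i-1)\,\mathcal K\!\left(\frac{d_H(\mathbf u,\hat{\boldsymbol\psi}_m(\mathbf X_i))}{h}\right)>0\right\}. \tag{2}
$$

Here $d_H$ is the Hamming distance. As in Mojirsheibani and Kong (2016), the case $h=0$ is read with $\mathcal K(0/0)=\mathcal K(0)$ and $\mathcal K(s/0)=\lim_{t\to\infty}\mathcal K(t)$ for $s>0$.

The kernel combined classifier $\hat\phi_n$ is any measurably chosen member of $\{\phi_{n,h}:h\ge0\}$ that minimizes the resubstitution error

$$
\hat{\mathcal R}_\ell(\phi)=\frac1\ell\sum_{i=m+1}^n I\{\phi(\hat{\boldsymbol\psi}_m(\mathbf X_i))\ne Y_i\}.
$$

A minimizer exists because there are only finitely many combining rules. The error probabilities to be compared are

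$$
\mathcal R(\hat\phi_n)=P\{\hat\phi_n(\hat{\boldsymbol\psi}_m(\mathbf X))\ne Y\},\qquad
\mathcal R(\phi_k^*)=P\{\phi_k^*(\hat{\boldsymbol\psi}_k(\mathbf X))\ne Y\},
$$

and $\mathcal R(\hat\psi_{n,j})=P\{\hat\psi_{n,j}(\mathbf X)\ne Y\}$. The assumptions are those of the original theorem:

- **(A1)** $\mathcal K(0)>0$, and $\mathcal K(t)\to0$ as $t\to\infty$.
- **(A2)** $N_{m,\ell}(\mathbf X):=\sum_{i=m+1}^n I\{\hat{\boldsymbol\psi}_m(\mathbf X_i)=\hat{\boldsymbol\psi}_m(\mathbf X)\}$ tends to infinity in probability.
- **(A3)** The sequence $\mathcal R(\phi_n^*)$ converges.

We first state a finite-sample bound.

**Theorem 1** *Assume (A1). For every distribution of $(\mathbf X,Y)$, any individual classifiers, and all $m,\ell\ge1$,*

$$
0\le\mathcal R(\hat\phi_n)-\mathcal R(\phi_m^*)\le\sqrt{2^M/\ell}.
$$

The main theorem follows by passing to the limit.

**Theorem 2** (Mojirsheibani and Kong, 2016) *Assume (A1), (A2) and (A3). Then*

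*(i)* $\ \mathcal R(\hat\phi_n)-\mathcal R(\phi_n^*)\to0$ *as* $n\to\infty$;

*(ii)* $\ \displaystyle\limsup_{n\to\infty}\ \max_{1\le j\le M}\big\{\mathcal R(\hat\phi_n)-\mathcal R(\hat\psi_{n,j})\big\}\le0$.

Both theorems are proved in the Appendix.

### 2.2 Examples

Two conventions above are implicit in Mojirsheibani and Kong (2016): the conditioning on the data in (1), and the requirement $m\to\infty$. Their proof uses the first when it applies the optimality of $\phi_m^*$ to data-dependent rules. It uses the second when it deduces $\mathcal R(\phi_m^*)-\mathcal R(\phi_n^*)\to0$ from (A3). The following examples show that the theorem needs both. In each, $d=M=1$ and $\mathbf X=Y$ is Bernoulli$(1/2)$.

*Example A. [Conditioning on the data.]*

If $P\{Y=1\mid\hat{\boldsymbol\psi}_k(\mathbf X)\}$ is computed without conditioning on $\mathbb D_k$, then $\phi_k^*$ is replaced by the nonrandom rule

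$$
\bar\phi_k(\mathbf u)=I\{Ea_k(\mathbf u)>0\},\qquad
\mathcal R(\bar\phi_k)=P\{\bar\phi_k(\hat{\boldsymbol\psi}_k(\mathbf X))\ne Y\}.
$$

Take $\hat\psi_{k,1}(x)=I\{x\ne Y_1\}$ and let $m,\ell\to\infty$. Given the data, $\hat\psi_{k,1}(\mathbf X)$ determines $Y$, so $\mathcal R(\phi_k^*)=0$. Unconditionally it is independent of $Y$, so $\mathcal R(\bar\phi_k)=1/2$. Hence (A3) holds in both versions, and (A2) holds because $N_{m,\ell}(\mathbf X)$ is Binomial$(\ell,1/2)$. Yet Theorem 1 gives $\mathcal R(\hat\phi_n)-\mathcal R(\bar\phi_n)\to-1/2$.

*Example B. [The size of the first subsample.]*

Take $m=1$, $\hat\psi_{1,1}\equiv0$, and $\hat\psi_{k,1}(x)=I\{x=1\}$ for $k\ge2$. Then $N_{m,\ell}(\mathbf X)=n-1$ and $\mathcal R(\phi_n^*)=\mathcal R(\hat\psi_{n,1})=0$ for $n\ge2$, so (A2) and (A3) hold. But the combined prediction does not depend on $\mathbf X$, so $\mathcal R(\hat\phi_n)=1/2$.

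**Remarks.**

(a) The proof also covers the unconditional version. In the general setting of Section 2.1, assume (A1) and (A2), and assume (A3) for $\bar\phi_n$ instead of $\phi_n^*$. Then part (ii) of Theorem 2 holds unchanged, and

$$
\mathcal R(\hat\phi_n)-\mathcal R(\bar\phi_n)=-\delta_m+o(1),
\qquad\text{where }\ \delta_m:=\mathcal R(\bar\phi_m)-\mathcal R(\phi_m^*)\ge0. \tag{3}
$$

So part (i) holds for $\bar\phi_n$ exactly when $\delta_m\to0$, and it can fail only because $\hat\phi_n$ does better than $\bar\phi_n$.

(b) The bandwidth may be selected from any set that contains $0$, such as a finite grid. The bound in Theorem 1 also allows $M$ to grow, as long as $2^M=o(\ell)$. For comparison, the bound that Mojirsheibani and Kong give for the first of their two error terms has order $2^M\sqrt{M/\ell}$.

## 3 Appendix

PROOF OF THEOREM 1

For each combining rule $\phi$, let $L_k(\phi)=P\{\phi(\hat{\boldsymbol\psi}_k(\mathbf X))\ne Y\mid\mathbb D_k\}$. Since $(\mathbf X,Y)$ is independent of the data, substituting the random rules into this function gives $\mathcal R(\hat\phi_n)=EL_m(\hat\phi_n)$ and $\mathcal R(\phi_k^*)=EL_k(\phi_k^*)$. Let

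$$
\hat a(\mathbf u)=\frac1\ell\sum_{i=m+1}^n(2Y_i-1)\,I\{\hat{\boldsymbol\psi}_m(\mathbf X_i)=\mathbf u\}
$$

be the sample version of $a_m(\mathbf u)$. For $b,y\in\{0,1\}$ we have $I\{b\ne y\}=y-b(2y-1)$. Averaging this identity over the population and over the sample gives, for every $\phi$,

$$
L_k(\phi)=EY-\sum_{\mathbf u}\phi(\mathbf u)\,a_k(\mathbf u),
\qquad
\hat{\mathcal R}_\ell(\phi)=\frac1\ell\sum_{i=m+1}^nY_i-\sum_{\mathbf u}\phi(\mathbf u)\,\hat a(\mathbf u). \tag{4}
$$

Hence, among all combining rules, $\phi_k^*=I\{a_k>0\}$ minimizes $L_k$ and $I\{\hat a>0\}$ minimizes $\hat{\mathcal R}_\ell$. By (2) and (A1), the rule $I\{\hat a>0\}$ is $\phi_{n,0}$. Therefore

$$
\hat{\mathcal R}_\ell(\hat\phi_n)\le\hat{\mathcal R}_\ell(\phi_{n,0})\le\hat{\mathcal R}_\ell(\phi_m^*).
$$

Adding the nonnegative quantity $\hat{\mathcal R}_\ell(\phi_m^*)-\hat{\mathcal R}_\ell(\hat\phi_n)$ to the excess error and using (4), we get

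$$
0\le L_m(\hat\phi_n)-L_m(\phi_m^*)
\le\sum_{\mathbf u}\big(\hat\phi_n(\mathbf u)-\phi_m^*(\mathbf u)\big)\big(\hat a(\mathbf u)-a_m(\mathbf u)\big)
\le\sum_{\mathbf u}\big|\hat a(\mathbf u)-a_m(\mathbf u)\big|. \tag{5}
$$

Given $\mathbb D_m$, the variable $\hat a(\mathbf u)$ is an average of $\ell$ iid terms with mean $a_m(\mathbf u)$ and second moment $P\{\hat{\boldsymbol\psi}_m(\mathbf X)=\mathbf u\mid\mathbb D_m\}$. These second moments sum to 1 over $\mathbf u$, so

$$
E\sum_{\mathbf u}\big(\hat a(\mathbf u)-a_m(\mathbf u)\big)^2\le\frac1\ell .
$$

There are $2^M$ cells, so by the Cauchy–Schwarz inequality the last sum in (5) has expectation at most $\sqrt{2^M/\ell}$. Taking expectations in (5) proves the theorem. $\square$

PROOF OF THEOREM 2

*Part (i).* Since $N_{m,\ell}(\mathbf X)\le\ell$, assumption (A2) forces $\ell\to\infty$. Theorem 1 then gives $\mathcal R(\hat\phi_n)-\mathcal R(\phi_m^*)\to0$. Also $\mathcal R(\phi_m^*)-\mathcal R(\phi_n^*)\to0$ by (A3), because $m\to\infty$. Adding the two limits gives (i).

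*Part (ii).* The classifier $\hat\psi_{n,j}$ corresponds to the combining rule $\mathbf u\mapsto u_j$, and $\phi_n^*$ minimizes $L_n$. Hence $\mathcal R(\phi_n^*)\le\mathcal R(\hat\psi_{n,j})$ for every $j$, and (ii) follows from (i). $\square$

PROOF OF REMARK (a)

We have $\delta_m\ge0$ because $\phi_m^*$ minimizes $L_m$. As above, $\mathcal R(\hat\phi_n)-\mathcal R(\phi_m^*)\to0$, and the modified (A3) gives $\mathcal R(\bar\phi_m)-\mathcal R(\bar\phi_n)\to0$. Adding these limits gives (3).

Taking expectations in the first identity of (4) shows that $\bar\phi_n$ minimizes $EL_n(\phi)$ over nonrandom rules $\phi$. These include $\mathbf u\mapsto u_j$, so $\mathcal R(\bar\phi_n)\le\mathcal R(\hat\psi_{n,j})$ for every $j$. Part (ii) now follows from (3). $\square$
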